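# Large Deviations of Treewidth and a Second Phase Transition of Tractability

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree decompositions make constraint satisfaction and Bayesian network inference tractable when the treewidth is small. We study how likely small treewidth is in a random instance, and what the instance looks like when it occurs. For all $k<n$ and $n\le m\le kn-k(k+1)/2$, we determine the probability that $G(n,m)$ has treewidth at most $k$ within a factor $e^{O(n)}$. For $k\ge2$, $2m-n\ge k^{1/3}n^{2/3}\ln^3n$ and $m\le n+o(n)$, we determine its logarithm to second order, in terms of one sequence $a_k=\Theta(k)$. In this range the conditioned graph has a second phase transition at $m=n$, with a window of order $k^{2/5}n^{3/5}$. For random constraint problems of order $d$ and two-layer Bayesian networks, with $k=o(n)$ above a constant, we find the leading term at every fixed density above $1/(d(d-1))$ other than $1/(d-1)$, where its form changes.

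## 1 INTRODUCTION

Dynamic programming solves a constraint satisfaction problem (CSP), and the join-tree algorithm performs inference in a Bayesian network, in time exponential only in the treewidth. Extending a result of Kloks [2], Gao [1] showed that random instances have linear treewidth while they are still sparse. He asked how treewidth behaves in the transition, and how to obtain random instances whose treewidth is controlled.

The typical behavior of graphs is now known up to constant factors. Treewidth becomes linear when $m/n$ passes $1/2$ [3], and it has order $(2m-n)^3/n^2$ in the weakly supercritical range [4]. These results do not say how rare the tractable instances are. Nor do they describe the most direct model with controlled treewidth, namely a random instance conditioned on having treewidth at most $k$.

Such questions have been answered for classes that can be enumerated explicitly. Łuczak and Pittel [5] treated forests, the case $k=1$. For $k=2$ there are results in the critical window [7] and an asymptotic enumeration [8]. Kang and Łuczak [6] found that random planar graphs have a second critical period at $m=n+O(n^{3/5})$. For $k\ge3$, Castellví et al. [10] describe asymptotic enumeration as wide open. The published bounds of Baste, Noy and Sau [9] do not fix $m$ and differ by a factor $(C\ln k)^n$. The exact counting and sampling algorithms of Zou et al. [11] address a different, algorithmic question.

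In this paper $k$ may grow with $n$. Let $P(n,m,k)$ be the probability that $G(n,m)$ has treewidth at most $k$. The results include the following, where $a_k=\Theta(k)$ is the growth constant of cubic multigraphs of treewidth at most $k$.

- For fixed $\frac12<\alpha<1$, $m=\lfloor\alpha n\rfloor$ and $2\le k\le n/\ln^{10}n$,
$$\ln P=-I(\alpha)n+(1+o(1))\left(\alpha-\tfrac12\right)\left(\frac{a_k}{2-2\alpha}\right)^{2/3}n^{1/3},$$
with an explicit $I(\alpha)>0$ that does not depend on $k$.
- For the same $k$, the conditioned graph changes its structure when $m-n$ has order $k^{2/5}n^{3/5}$. We give the scaling function.
- For $k<n$ and $n\le m\le K=kn-k(k+1)/2$, the number of graphs with $m$ edges and treewidth at most $k$ is
$$e^{O(n)}\left(\frac{m^2}{kn}\right)^{n-k}\binom Km .$$

The reduction to kernels follows [15] and [6], and Kang and Łuczak derive their second critical period from a balance of the same kind as equation (5) below. Their argument needs an asymptotic formula for the number of cubic kernels. Our main task is to replace that formula by estimates that hold uniformly in $k$. The use of anchor edges in Section 4.1 is adapted from [9].

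Section 2 introduces the models and a coarse form of tree decomposition. Section 3 counts kernels. Section 4 treats random graphs, and Section 5 treats CSPs and Bayesian networks. Section 6 concludes.

## 2 RANDOM MODELS AND TREEWIDTH

### 2.1 RANDOM MODELS

A random CSP $\mathcal C(n,m)$ of order $d$ has $n$ variables and $m$ distinct, uniformly chosen scopes of size $d$. Its treewidth is that of its primal graph, in which each scope is a clique. For $d=2$ this graph is $G(n,m)$.

In a random two-layer Bayesian network, each of $m$ lower nodes independently chooses $d$ parents among $n$ upper nodes. For $k\ge d$, its moral graph has treewidth at most $k$ exactly when the primal graph of the parent sets does.

Let $g(n,m,k)$ be the number of graphs on $[n]$ with $m$ edges and treewidth at most $k$. These are subgraphs of $k$-trees. A $k$-tree on $n>k$ vertices has $K=kn-k(k+1)/2\ge kn/2$ edges, and there are $\binom nk(k(n-k)+1)^{n-k-2}$ such $k$-trees [12].

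Loops and parallel edges are ignored in computing treewidth. For $k\ge2$, treewidth at most $k$ is preserved by taking minors, subdividing edges, and gluing along a vertex or an edge.

A component is *complex* if it has more edges than vertices. The *excess* of a graph is the number of edges minus the number of vertices in its complex components. A graph with excess $\ell$ has exactly $n-m+\ell$ tree components. Its *kernel* is obtained from the complex components by repeatedly deleting leaves and suppressing vertices of degree two.

All implied constants in Sections 2–4 are absolute. We write "whp" for "with probability tending to one".

### 2.2 COARSE TREE DECOMPOSITIONS

**Definition 2.1** *A $(k,s)$-scheme consists of a partition $V_0,\dots,V_q$ of the vertices, a plane tree on $\{0,\dots,q\}$ numbered in preorder, and sets $S_i$. Write $W_i=S_i\cup V_i$. We require that*

1. *$S_0=\emptyset$ and $k+1\le|V_0|\le k+s$;*
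2. *for $i\ge1$, we have $s\le|V_i|\le2s$, and $S_i$ is a $(k+1)$-subset of $W_p$, where $p$ is the parent of $i$.*

*A set is admissible if it lies in some $W_i$ and meets $V_i$.*

Order the vertices part by part. The $j$th vertex forms admissible pairs with at most $\min(j-1,k+2s)$ earlier vertices. Hence there are at most $K+2sn$ admissible pairs.

**Lemma 2.1** *For every $s\ge1$, a graph with $n>k$ vertices and treewidth at most $k$ has a $(k,s)$-scheme in which all its cliques are admissible. If $s\le k$, the scheme can be taken from a fixed family of size at most*
$$e^{O(n)}\,n!\,k^{-n}(k/s)^{2(n-k)}.$$

*Proof:* Complete the graph to a $k$-tree and take its rooted tree of $(k+1)$-cliques. Passing down a tree edge drops one vertex from the bag and introduces a new one. Identify the new vertex with that edge.

While at least $s$ tree edges remain, take a deepest node with at least $s$ edges below it. Each branch at this node has at most $s$ edges, so we can detach branches with between $s$ and $2s$ edges in total. They form a part $V_i$, and $S_i$ is the bag of the node. The root bag and the leftover edges form $V_0$. The parent of a part is the part containing the edge above its top node, or $V_0$ if there is no such edge. Every clique lies in the bag of its latest vertex, so it is admissible.

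There are $e^{O(n)}$ choices for the plane tree and the part sizes. There are at most $n!\,e^nk^{-k}s^{-(n-k)}$ choices for the partition.

For each $p$, let $E_p\subseteq W_p$ consist of the vertices missing from some bag of part $p$, including its top bag. Then $|E_p|\le4s$. For $p\ge1$, the set $E_p$ consists of $V_p$ and at most $|V_p|$ elements of $S_p$, so it has at most $(2ek/s)^{|V_p|}$ choices. The set $E_0$ has at most $2^n$ choices.

For each child $i$ of $p$, the set $W_p\setminus S_i$ is a subset of $E_p$, which leaves at most $2^{4s}$ choices. Since $q\le n/s$, multiplying these numbers gives the bound. ∎

## 3 CUBIC KERNELS OF BOUNDED TREEWIDTH

Throughout this section $k\ge2$.

**Definition 3.1** *A configuration of size $\ell$ is a perfect matching of the half-edges $[2\ell]\times[3]$, viewed as a cubic multigraph on $[2\ell]$. The weight of a set of configurations is its cardinality divided by $6^{2\ell}(2\ell)!$. Let $c_k(\ell)$ be the weight of those with treewidth at most $k$, and $b_k(\ell)$ the weight of the connected ones among them. Put*
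$$a_k=\limsup_{\ell\to\infty}c_k(\ell)^{1/\ell}.$$

Equivalently, each unlabeled multigraph has weight $1/|\mathrm{Aut}|$, where automorphisms act on half-edges.

**Lemma 3.1** *We have $a_k=\Theta(k)$. For all $\ell,q\ge1$,*
$$b_k(\ell)^q\le2q(3e\ell)^q\,b_k(q\ell),\qquad b_k(\ell)\le3e\ell\,a_k^\ell,\qquad c_k(\ell)\le e^{O(\sqrt\ell)}b_k(\ell).\tag{1}$$

*Proof:* Apply Lemma 2.1 with $s=k$ and $2\ell>k$. There are $e^{O(\ell)}(2\ell)!\,k^{-2\ell}$ schemes. Given the scheme, specify which half-edges are the later ends of their edges, and choose a partner for each of these in $O(k)$ ways. This gives $c_k(\ell)\le(Ck)^\ell$, so $a_k=O(k)$.

Now take an ordered list of $q$ connected configurations on a partition of $[2L]$. In the $i$th one, choose by a fixed rule an edge $h_ih_i'$ that is not a bridge. Replace these edges by $h_i'h_{i+1}$, cyclically. The result is connected. It has treewidth at most $k$, since it is a subgraph of a cycle with the original graphs glued along edges or vertices.

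The list can be recovered from the result, the set of new edges, and $h_1$. With $B(x)=\sum_\ell b_k(\ell)x^\ell$, this proves
$$[x^L]B(x)^q\le2q\binom{3L}q b_k(L).$$
Taking $L=q\ell$ gives the first inequality in (1), and letting $q\to\infty$ gives the second. The third follows from $c_k(L)=\sum_q[x^L]B(x)^q/q!$.

Finally, for $\ell=\lfloor(k+1)/2\rfloor$ every configuration has treewidth at most $k$. Thus $c_k(\ell)=(6\ell-1)!!/(6^{2\ell}(2\ell)!)\ge(\ell/C)^\ell$, and (1) gives $a_k=\Omega(k)$. ∎

The next lemma bounds large kernels in terms of small ones.

**Lemma 3.2** *Let $t\ge k+2$ and $0<\mu\le a_k$. Suppose that $b_k(\ell)\le3e\ell\mu^\ell$ for all $\ell\le4t$. Consider the configurations of size $L$ that have treewidth at most $k+1$, and treewidth at most $k$ after the deletion of some set of at most $h$ vertices. Their weight is at most*
$$\mu^L\exp O\!\left(h\ln t+\frac{Lk\ln t}t+\frac L{\sqrt t}+\sqrt L\right).$$

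*Proof:* By (1), $c_k(\ell)\le\mu^\ell e^{O(\sqrt\ell)}$ for $\ell\le4t$. This settles the case $2L\le k+1$.

Otherwise take a $(k+1,t)$-scheme. It has $q\le2L/t$, $|V_i|\le2t$ and $|W_i|\le3t$. Delete the edges between different parts and the edges at the exceptional vertices. An edge between parts joins some $V_i$ to $S_i$. So at most $z=3h+6(k+2)L/t$ edges are deleted, and each of them lies inside some $W_i$.

Once the ordered partition is known, the plane tree, the sets $S_i$ and the deleted edges can be specified in $t^{O(z)}$ ways. The part sizes contribute a further factor $O(L)\,t^{O(z)}$.

What remains in a part with $v$ vertices is a partial matching of treewidth at most $k$, with some number $u\le3v$ of free half-edges. Attach to each free half-edge a new vertex carrying a loop. This is an injection into the configurations of size $(v+u)/2\le4t$ and treewidth at most $k$. Hence the number of partial matchings is at most
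$$6^{v+u}(v+u)!\,c_k\!\left(\tfrac{v+u}2\right)\le6^vv!\,\mu^{v/2}t^{O(u)}e^{O(\sqrt v)},$$
where we used $\mu=O(t)$.

Multiply over the parts and by the multinomial coefficient for the partition. The lemma follows from $\sum u\le2z$ and $\sum\sqrt{|V_i|}\le\sqrt{2L(q+1)}$. ∎

Let $\kappa_k(\ell,j)$ be the sum of $1/|\mathrm{Aut}|$ over the unlabeled multigraphs with minimum degree at least three, $2\ell-j$ vertices, $3\ell-j$ edges, and treewidth at most $k$. These are the possible kernels of excess $\ell$. We set $\kappa_k(0,0)=1$.

**Lemma 3.3**

1. *For every $t\ge k+2$ there is a positive integer $j\le4t$ such that, for every multiple $\ell$ of $j$,*
$$c_k(\ell)\ge\frac{a_k^\ell}{2\ell}\exp\left(-O\!\left(\frac{k\ln t}t+\frac1{\sqrt t}\right)\ell\right).$$
2. *For every $\epsilon>0$ there are $\eta_0,C_\epsilon>0$, independent of $k$ and $\ell$, such that for $0<\eta\le\eta_0$,*
$$\sum_j\kappa_k(\ell,j)\eta^j\le C_\epsilon(a_ke^\epsilon)^\ell.$$

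*Proof:* For part 1, let $\mu=\max_{j\le4t}(b_k(j)/(3ej))^{1/j}$, and let $j$ attain the maximum. By (1), $\mu\le a_k$ and $c_k(qj)\ge\mu^{qj}/(2q)$. Lemma 3.2 with $h=0$ and $L\to\infty$ gives $a_k\le\mu\exp O(k\ln t/t+1/\sqrt t)$.

For part 2, we use the fact that vertices can be expanded into cubic trees while raising the treewidth by at most one (Markov and Shi [13]). Here is the argument for multigraphs. Take a tree decomposition on a tree of maximum degree three, with a private leaf for each edge. Replace each vertex by a copy of the subtree of bags containing it, and attach each edge to the copies at its leaf. Exchanging copies one at a time along each tree edge gives a decomposition of width at most $k+1$. Then prune the replacement trees and suppress their vertices of degree two.

A kernel $H$ counted by $\kappa_k(\ell,j)$ thus comes from a cubic multigraph $H'$ of size $\ell$ by contracting a forest $J$ of $j$ edges. The treewidth of $H'$ can be reduced to $k$ in two ways:

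- delete the at most $2j$ ends of the edges in $J$;
- delete the smallest color class of a proper $(k+2)$-coloring of a $(k+1)$-tree containing $H'$. This class meets every bag.

So Lemma 3.2 applies with $h=\min(2j,2\ell/k)$. The automorphisms of $(H',J)$ embed in those of $H$, because an automorphism of a tree that fixes its leaves is trivial. Therefore $\kappa_k(\ell,j)$ is at most $\binom{3\ell}j$ times the bound of Lemma 3.2.

Take $\mu=a_k$ and $t=(uk)^2$, where $u\ge2$ is an integer. If $k\ge u^2$, then $h\ln t=O(\ell/u)$. If $k<u^2$, then $h\ln t=O(j\ln u)$. In both cases the sum in part 2 is at most
$$a_k^\ell\,e^{O(\ell/u+\sqrt\ell)}\bigl(1+u^{O(1)}\eta\bigr)^{3\ell}.$$
Choose $u$ large and then $\eta_0$ small. ∎

**Lemma 3.4** *There is $\gamma>0$ such that $a_{k+6w}\ge a_ke^{\gamma w/k}$ for all integers $1\le w\le k$.*

*Proof:* For each configuration of size $L$ and treewidth at most $k$, fix a tree decomposition with maximum degree three and a private leaf for each edge. A tour around the tree orders the edges.

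Let $z\le L$ be a multiple of $w$. Subdivide any $2z$ edges. Split the new vertices into consecutive groups of $2w$, and join each group by any perfect matching. Add each group to all bags on its stretch of the tour. The tour visits a node at most three times, so the width is at most $k+6w$.

The construction is reversible once the $z$ matching edges are marked. Counting all labelings of the new vertices and half-edges gives
$$\binom{3L+3z}z c_{k+6w}(L+z)\ge c_k(L)\binom{3L}{2z}\bigl((2w-1)!!\bigr)^{z/w}.$$
Let $z/L\to\delta\in(0,1]$ along a sequence attaining $a_k$. We obtain
$$a_{k+6w}^{1+\delta}\ge a_k\left(\frac w{6e^2\delta}\right)^\delta.$$
The choice $\delta=\min(1,w/(6e^3a_k))$ gives $a_{k+6w}\ge a_ke^{\delta/2}$. Now use $a_k=O(k)$. ∎

## 4 TREEWIDTH OF RANDOM GRAPHS

### 4.1 AT LEAST AS MANY EDGES AS VERTICES

**Theorem 4.1** *For all $k<n$ and $n\le m\le K$, with $\alpha=m/n$,*
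$$g(n,m,k)=e^{O(n)}\left(\frac{\alpha^2n}k\right)^{n-k}\binom Km.\tag{2}$$
*The error factor is two-sided.*

*Proof:* Put $s=\lfloor k/\alpha\rfloor$. Then $1\le s\le k$ and $\alpha\le k/s\le2\alpha$.

*Upper bound.* Suppose first that $m\le K/2$. By Lemma 2.1, $e^{O(n)}(\alpha^2n/k)^{n-k}$ schemes suffice. The number of edge sets for each scheme is at most
$$\binom{K+2sn}m\le\binom Km e^{4snm/K}\le\binom Km e^{8n}.$$
If $m>K/2$, then $\alpha\ge k/4$. There are at most $2^n(kn)^{n-k}$ $k$-trees, and this gives the bound directly.

*Lower bound.* We generate a random graph and show that it has large entropy. Start with the bag $B_0=[k]$. Introduce the other vertices in steps of size $s$, except for a possibly shorter last step. At step $i$, of size $s_i$, choose a uniform $s_i$-subset $Y_i\subseteq B_{i-1}$. Give its elements distinct, uniformly chosen partners among the unused vertices.

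Process $Y_i$ in increasing order. For each $y$, join its partner to the whole current bag, and then replace $y$ in the bag by the partner. Together with a clique on $B_0$, this produces a $k$-tree. Call the $n-k$ edges between partners *anchors*, and let $\sigma$ record all the choices.

Let $G$ consist of the anchors and a uniform set of $m-(n-k)$ other edges of this $k$-tree. The pair $(\sigma,G)$ is uniform on a set of size
$$(n-k)!\prod_i\binom k{s_i}\cdot\binom{K-(n-k)}{m-(n-k)}\ge e^{-O(n)}n^{n-k}\alpha^{n-k}\left(\frac\alpha k\right)^{n-k}\binom Km.$$
Since $\ln g(n,m,k)\ge H(G)=H(\sigma,G)-H(\sigma\mid G)$, it remains to prove that $H(\sigma\mid G)=O(n)$.

Given $G$ and the steps before $i$, let $f(v)$ be the number of unused neighbors of $v\in B_{i-1}$ in $G$. Put $Z_i=\sum_{v\in B_{i-1}}2^{-f(v)}$. To each possible choice of $Y_i$ and its partners, assign the mass
$$s_i!\prod_{y\in Y_i}\frac{2^{-f(y)}}{Z_if(y)}.$$
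These masses sum to at most one. By the inequalities of Gibbs and Jensen, the conditional entropy of step $i$ is at most
$$s_i\ln\mathbb EZ_i-\ln s_i!+2\,\mathbb E\sum_{y\in Y_i}f(y).\tag{3}$$

Each non-anchor edge of the $k$-tree is present with the same probability $p\le m/K\le2/s$. A vertex of $Y_i$ has at most $s$ unused neighbors in the $k$-tree. So the last term of (3) is at most $6s_i$.

Let $J_i$ be the number of full steps from step $i$ onward. We claim that
$$\mathbb EZ_i\le9s+ke^{-J_i/8}.\tag{4}$$
If $\alpha<2$, this follows from $Z_i\le k\le4s$. Otherwise $p\ge(\alpha-1)/k\ge1/(4s)$.

Suppose that $v\in B_{i-1}$ survives exactly $L$ further full steps. It then has at least $sL$ non-anchor edges to unused vertices in the $k$-tree. For convex functions, sampling without replacement is dominated by sampling with replacement [14]. Hence
$$\mathbb E[2^{-f(v)}\mid\sigma]\le(1-p/2)^{sL}\le e^{-L/8}.$$
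Moreover, $\Pr\{L=j\}\le s/k$ for every $j<J_i$. Summing over $j$ and $v$ proves (4).

By (3) and (4), a full step contributes $O(s+ke^{-J_i/8})$. A shorter last step contributes $O(k)$, because $k^{s_i}/s_i!\le e^k$. The total is $O(n)$. ∎

In particular, for fixed $\alpha>1$ and every $k<n$ with $m\le K$,
$$P(n,m,k)=(k/n)^{m-n}e^{O_\alpha(n)}.$$
The case $m=\lceil K/2\rceil$, $k\ge4$, also removes the factor $\ln k$ from the lower bound of [9].

### 4.2 BETWEEN THE TWO TRANSITIONS

For $m\le n+o(n)$, an error $e^{O(n)}$ can hide the dependence on $k$. The next theorem is much more precise in this range.

**Theorem 4.2** *Let $k=k(n)\ge2$ and $M=2m-n$. Assume that*
$$M\ge k^{1/3}n^{2/3}\ln^3n,\qquad m\le n+o(n).$$
*Let $\ell_*$ be the unique solution $\ell>\max(0,m-n)$ of*
$$2(n-m+\ell)(3\ell)^{3/2}=a_kM^{3/2},\tag{5}$$
*and put $r_*=n-m+\ell_*$. Then*
$$g(n,m,k)=n^n(2r_*)^{m-n}\exp\left(r_*+\left(\tfrac32+o(1)\right)\ell_*\right).\tag{6}$$
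*Conditioned on treewidth at most $k$, the graph $G(n,m)$ has the following properties whp:*

1. *its excess is $(1+o(1))\ell_*$;*
2. *its complex components contain $(1+o(1))M$ vertices in total;*
3. *if $k\to\infty$, its treewidth is $(1-o(1))k$.*

*Proof:* Write $a=a_k$ and $\eta_*=\sqrt{3\ell_*/M}$. The hypotheses imply $k=O(n/\ln^9n)$. We first check that
$$\eta_*\to0,\qquad r_*\to\infty,\qquad\ell_*=\Omega(k\ln^3n),\qquad n\eta_*^3=o(\ell_*).\tag{7}$$
Equation (5) says that $2r_*=a\eta_*^{-3}$. If $m\le3n/4$, then $r_*\ge n/4$, so $\eta_*=O((k/n)^{1/3})$. If $m>3n/4$, substituting $\ell=\delta n$ in (5) shows that $\ell_*=o(n)$. In both cases $\eta_*\to0$ and $n\eta_*/M\to0$. This gives the first, second and fourth assertions. The third follows from (5) and $r_*\le n$.

*Upper bound.* Let $\tau=xe^\tau$ be the exponential generating function of rooted trees. That of unrooted trees is $U=\tau-\tau^2/2$. That of graphs with only unicyclic components is coefficientwise at most $(1-\tau)^{-1/2}$. A kernel with $v$ vertices and $e'$ edges contributes at most $\tau^v(1-\tau)^{-e'}/|\mathrm{Aut}|$; see [15] for these formulas.

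Let $g_\ell$ count the graphs in $g(n,m,k)$ with excess $\ell$, and write $r=n-m+\ell$. Then
$$g_\ell\le n!\,[x^n]\frac{U^r}{r!}(1-\tau)^{-1/2}\sum_j\kappa_k(\ell,j)\frac{\tau^{2\ell-j}}{(1-\tau)^{3\ell-j}}.$$
Bound the coefficient by evaluating at the point where $\tau=1-\eta$, with $\eta\le1/2$. There $x^{-1}\le e^{1+\eta^2/2+\eta^3}$ and $U\le e^{-\eta^2}/2$. Since $n-2r\le M$, Lemma 3.3 gives, for $\eta\le\eta_0$,
$$g_\ell\le C_\epsilon\frac{n!\,e^n}{2^rr!}\,\eta^{-1/2}\bigl(ae^\epsilon\eta^{-3}\bigr)^\ell e^{M\eta^2/2+n\eta^3}.\tag{8}$$

Let $\bar\ell$ be the point of $[\ell_*/2,2\ell_*]$ nearest to $\ell$, and choose $\eta=\eta_\ell=\sqrt{3\bar\ell/M}$. For real $\ell\ge\max(0,m-n)$, define
$$\Psi(\ell)=-\ln\bigl(2^r\Gamma(r+1)\bigr)+\ell\ln(a\eta_\ell^{-3})+M\eta_\ell^2/2.$$
By (7) and (8), uniformly in $\ell$,
$$g_\ell\le n!\,e^n\exp\bigl(\Psi(\ell)+o(\ell+\ell_*)\bigr).$$

The derivative of $\ln\Gamma(r+1)$ lies between $\ln r$ and $\ln(r+1)$. Also,
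$$\Psi'(\ell)=\ln r_*+\tfrac32\ln(\ell_*/\bar\ell)-(\ln\Gamma)'(r+1).$$
Thus $\Psi'(\ell)\le\frac32\ln(\ell_*/\bar\ell)$ for $\ell\ge\ell_*$, and $\Psi'(\ell)\ge\frac32\ln(\ell_*/\bar\ell)-1/r_*$ for $\ell\le\ell_*$. Integrating, we obtain for an absolute $\gamma'>0$
$$g_\ell\le n!\,e^n\exp\left(\Psi(\ell_*)-\gamma'\min\left\{|\ell-\ell_*|,\frac{(\ell-\ell_*)^2}{\ell_*}\right\}+o(\ell_*)\right).\tag{9}$$
Stirling's formula gives
$$\Psi(\ell_*)=(m-n)\ln(2r_*)+r_*+\tfrac32\ell_*+O(\ln n).$$
Since $\ln n=o(\ell_*)$, summing (9) over $\ell$ proves the upper bound in (6).

*Lower bound.* Apply part 1 of Lemma 3.3 with $t=\lceil k\ln^{3/2}n\rceil$. It provides an integer $\ell\in[\ell_*,\ell_*+4t]$ with $c_k(\ell)\ge a^\ell e^{-o(\ell)}$. On this interval $|\Psi'|=O(\ln n)$, and $t\ln n=o(\ell_*)$. Hence $\Psi(\ell)=\Psi(\ell_*)+o(\ell_*)$.

Count only the graphs with no unicyclic component and a cubic kernel whose edges are all subdivided at least twice. These graphs are simple, and so
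$$g_\ell\ge n!\,c_k(\ell)\,[x^n]\frac{U^r}{r!}\frac{\tau^{8\ell}}{(1-\tau)^{3\ell}}.\tag{10}$$

We have $[x^y]U^r=e^y2^{-r}\Pr\{\xi_1+\dots+\xi_r=y\}$, where the $\xi_i$ are independent and $\Pr\{\xi=j\}=2j^{j-2}e^{-j}/j!$. This law has mean $2$ and tail $\Pr\{\xi>j\}=O(j^{-3/2})$. Truncation at $n^{2/3}\ln n$ and Chebyshev's inequality show that the sum is within $n^{2/3}\ln n$ of $2r$ whp. For such $y$, the number $N=n-y$ is $(1+o(1))M$.

Put $i=\lceil\sqrt{3\ell N}\rceil$ and $v=i+8\ell$. Then $\ell=o(i)$ and $v\sim i=o(N)$. Keeping one term of the expansion in powers of $\tau$ gives
$$[x^N]\frac{\tau^{8\ell}}{(1-\tau)^{3\ell}}\ge\binom{i+3\ell-1}{3\ell-1}\frac vN\frac{N^{N-v}}{(N-v)!}.$$
The binomial coefficient is at least $(ei/3\ell)^{3\ell}e^{-o(\ell)}$. The remaining factor equals $e^{N-v^2/(2N)+o(\ell)}$. The product is therefore at least
$$e^N\left(\frac{eM}{3\ell}\right)^{3\ell/2}e^{-o(\ell)}.$$
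Summing over $y$ in (10) gives $g_\ell\ge n!\,e^n\exp(\Psi(\ell)-o(\ell))$. This proves (6).

*Structure.* Property 1 follows from (6) and (9).

For property 2, let $\ell\sim\ell_*$ and fix the number $N$ of vertices in complex components. Repeat (8), using $\eta=\eta_\ell$ for the complex components and $\eta'$ for the others. The exponent $M\eta^2/2$ is replaced by at most
$$M\eta^2/2+(M-N)(\eta'^2-\eta^2)/2+o(\ell_*).$$
Take $\eta'=\eta/2$ if $N\le(1-\delta)M$, and $\eta'=2\eta$ if $N\ge(1+\delta)M$. In either case the bound falls by a factor $e^{-\Omega(\delta\ell_*)}$.

For property 3, fix $0<\delta<1/2$ and let $k'=\lfloor(1-\delta)k\rfloor$. Lemma 3.4 gives $a_{k'}\le a_ke^{-\Omega(\delta)}$. Apply (8) to graphs of treewidth at most $k'$, with the same $\eta_\ell$. For $\ell\ge\ell_*/2$ the bound falls by $e^{-\Omega(\delta\ell_*)}$. Together with property 1, this completes the proof. ∎

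By [4], the unconditioned treewidth reaches a growing $k=o(n)$ when $M$ has order $k^{1/3}n^{2/3}$. So the theorem begins within a factor $\ln^3n$ of the point where the event becomes rare.

For $m=\Theta(n)$, the total number of graphs is $(en^2/2m)^me^{O(\ln n)}$. Solving (5) and dividing (6) by this number gives the following.

**Corollary 4.1** *Let $2\le k\le n/\ln^{10}n$, and put*
$$I(\alpha)=2\alpha-1-\alpha\ln(2\alpha)+(1-\alpha)\ln(2-2\alpha).$$

1. *If $m=\lfloor\alpha n\rfloor$ with $\frac12<\alpha<1$ fixed, then*
$$\ell_*\sim\frac{2\alpha-1}3\left(\frac{a_k}{2-2\alpha}\right)^{2/3}n^{1/3},\qquad\ln P(n,m,k)=-I(\alpha)n+\left(\tfrac32+o(1)\right)\ell_*.$$
2. *If $m=n+(y+o(1))a_k^{2/5}n^{3/5}$ with $y$ fixed, then $\ell_*\sim\lambda a_k^{2/5}n^{3/5}$, where $\lambda>\max(0,y)$ solves*
$$2(\lambda-y)(3\lambda)^{3/2}=1.$$
*The conditioned graph whp has $(\lambda-y+o(1))a_k^{2/5}n^{3/5}$ tree components.*
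3. *If $k^{2/5}n^{3/5}\ll m-n\ll n$, then $\ell_*\sim m-n$.*

This is the second transition. Below the window, the excess is negligible compared with the number of tree components. Above it, the reverse holds.

## 5 TREEWIDTH OF RANDOM CSPS AND BAYESIAN NETWORKS

For order $d$, the two transitions occur at densities $1/(d(d-1))$ and $1/(d-1)$. In this section constants may depend on $d$ and $\alpha$.

**Theorem 5.1** *Fix $d\ge2$ and $\alpha>0$. Put $m=\lfloor\alpha n\rfloor$ and $\beta=(d-1)\alpha$, and let $d\le k=o(n)$. Let $P$ be the probability that a random CSP of order $d$, or the moral graph of a random two-layer Bayesian network, has treewidth at most $k$.*

1. *If $1/d<\beta<1$, then $\ln P=-I_d(\beta)n+o(n)$, where*
$$I_d(\beta)=\frac{d\beta-1-\beta\ln(d\beta)}{d-1}+(1-\beta)\ln\frac{d(1-\beta)}{d-1}>0.$$
2. *If $\beta>1$ and $k\ge k_0(d,\alpha)$, then $\ln P=-(\beta-1)n\ln(n/k)+O(n)$.*

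*Proof:* Independent scopes are distinct with probability bounded away from zero. So we may prove upper bounds for independent scopes and lower bounds for distinct scopes.

Call a subhypergraph with $v$ vertices and $e'$ scopes *$\ell$-dense* if $(d-1)e'-v\ge\ell\ge0$. We claim that
$$\Pr\{\text{some }\ell\text{-dense subhypergraph has treewidth at most }k\}\le e^{O(n)}(k/n)^\ell.\tag{11}$$
There are at most $2^{n+m}$ choices of vertices and scope indices. If $v\le k$, a choice succeeds with probability at most $(k/n)^{de'}$. Otherwise, Lemma 2.1 with $s=k$ gives $e^{O(n)}(n/k)^v$ schemes. Each has $O(nk^{d-1})$ admissible $d$-sets, so it contains the chosen scopes with probability $e^{O(n)}(k/n)^{(d-1)e'}$. This proves (11).

*Part 2.* The upper bound is (11) for the whole hypergraph. For the lower bound, order the variables and place $m_0=\lfloor(n-1)/(d-1)\rfloor$ scopes along the order, with consecutive scopes sharing one variable. Choose the other scopes among the $d$-sets contained in $k+1$ consecutive positions. The treewidth is at most $k$.

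For $k\ge k_0$, there are at least $n!\,e^{-O(n)}k^{(d-1)(m-m_0)}$ choices. Each hypergraph arises at most $e^{O(n)}$ times, since the order is recovered by marking the $m_0$ scopes, choosing a direction, and ordering variables within scopes and among the $O(1)$ uncovered ones. Division by the total number $e^{O(n)}n^{(d-1)m}$ of hypergraphs gives the result.

*Part 1.* The generating functions of rooted and unrooted hypertrees satisfy
$$\tau=x\exp\frac{\tau^{d-1}}{(d-1)!},\qquad U=\tau-\frac{(d-1)\tau^d}{d!}.$$
At the radius of convergence $\rho$, we have $\tau^{d-1}=(d-2)!$, $\rho=\tau e^{-1/(d-1)}$ and $U=(1-1/d)\tau$. The associated size distribution has mean $d/(d-1)$. It gives probability $\Theta(j^{-5/2})$ to each size $j\equiv1\pmod{d-1}$.

A hyperforest with $m$ scopes has $r=n-(d-1)m$ components, and there are $(n!/r!)[x^n]U^r$ such hyperforests. Since $\beta>1/d$, a sample of $r-1$ sizes whp has total below $n$. One more size makes the total exactly $n$ with probability $\Omega(n^{-5/2})$. Thus
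$$[x^n]U^r=U(\rho)^r\rho^{-n}e^{O(\ln n)}.$$
By Stirling's formula, the probability of a hyperforest is $e^{-I_d(\beta)n+o(n)}$. Hyperforests have treewidth at most $d-1$, which proves the lower bound.

For the upper bound, fix a small $\epsilon>0$. By (11), we may discard, with probability $e^{-\omega(n)}$, the instances of treewidth at most $k$ that contain an $\epsilon n$-dense subhypergraph.

We may also discard those with more than $\epsilon n$ components containing cycles. Such an instance has $z=\lceil\epsilon n/2\rceil$ disjoint cycles of length at most $2/\epsilon$. The expected number of these families is at most $C_\epsilon^z/z!=e^{-\omega(n)}$.

In every remaining instance, the incidence graph has cycle rank at most $2\epsilon n$. So deleting some $\lceil2\epsilon n\rceil$ scopes leaves a hyperforest. This has probability at most
$$\binom m{\lceil2\epsilon n\rceil}\exp\bigl(-I_d(\beta-2(d-1)\epsilon)\,n+o(n)\bigr).$$
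Now let $\epsilon\to0$.

Finally, $I_d(1/d)=0$ and
$$I_d'(\beta)=-\frac1{d-1}\ln\left[d\beta\left(\frac{d(1-\beta)}{d-1}\right)^{d-1}\right].$$
This is positive for $1/d<\beta<1$, by the inequality of arithmetic and geometric means. ∎

## 6 CONCLUSIONS AND FUTURE WORK

The probability of small treewidth has two transitions. After the first, it is exponentially small, at the same rate as the probability of having no cycle at all. Raising the width bound to any $k=o(n)$ does not change that rate. After the second, each further unit of excess costs a factor of order $k/n$.

In the range of Theorem 4.2, conditioning also gives a graph model with controlled treewidth in the sense requested in [1]. When $k\to\infty$, its treewidth is asymptotically the prescribed value.

Three questions remain open here. We do not know whether $a_k/k$ converges. We have not identified the $O(n)$ term in Theorem 4.1. For $d\ge3$, we have only the leading terms, and an analogue of Theorem 4.2 is still to be proved.
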